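# Sharp bounds on the number of auxiliary variables in convex lifts of robust polynomial constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** To apply the matrix Putinar theorem to a robust polynomial program, one describes its feasible set by a polynomial matrix inequality with auxiliary variables. We determine how many are needed per constraint in the worst case, among exact descriptions that are concave in the auxiliary variables. If the uncertainty set is given by $q$ strictly feasible convex quadratic inequalities, then $q-1$ variables suffice. This is optimal, whatever the matrix size and the degrees, already for one robust linear constraint over $q$ concentric ellipsoids. For $m$ such constraints the total $m(q-1)$ is optimal among descriptions that are jointly concave in the auxiliary variables and the right-hand sides. Finally, the class of robust feasible sets in $\mathbb R^n$ grows strictly with $q$ until $q=n$, where it consists of all closed semialgebraic sets.

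*Keywords:* Robust optimization; Polynomial matrix inequalities; Semidefinite programming relaxations; Auxiliary variables; Lower bounds

## 1. Introduction

This paper concerns the robust polynomial program

$$(RP)\qquad \min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g_i(x,u):=g_i^0(x)+\sum_{j=1}^s u_jg_i^j(x)\le 0,\quad\forall u\in\mathcal U_i,\ i=1,\dots,m.$$

Here $f$ and the $g_i^j$ are polynomials, and

$$\mathcal U_i=\Big\{u\in\mathbb R^s: Q_i^l(u):=\tfrac12u^TB_i^lu+(b_i^l)^Tu+\beta_i^l\le0,\ l=1,\dots,q\Big\},\qquad B_i^l\succeq0. \tag{1}$$

Chieu, Jeyakumar and Li [6] gave a convergent hierarchy of semidefinite programming (SDP) relaxations for (RP), under a Slater condition on the $\mathcal U_i$ and a coercivity condition. Their proof rests on the matrix Putinar theorem, which applies to sets defined by a polynomial matrix inequality.

The feasible set $F$ of (RP) is in general only a projection of such a set:

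$$F=\{x\in\mathbb R^n:\ \exists\lambda\in\mathbb R^r,\ G(x,\lambda)\succeq0\}, \tag{2}$$

where $G$ is a symmetric matrix polynomial. We call (2) a **convex lift** with $r$ auxiliary variables if $\lambda\mapsto v^TG(x,\lambda)v$ is concave for all $x$ and $v$. The size of $G$, its degree and its dependence on $x$ are unrestricted. Thus convex lifts include all linear matrix inequalities (LMIs) and all systems of convex polynomial inequalities in $\lambda$ whose coefficients are polynomials in $x$.

Lagrangian duality gives a convex lift with $q$ multipliers per constraint. Each of them is expensive, because a sum of squares of degree $2k$ in $(x,\lambda)$ has a Gram matrix of order $\binom{n+r+k}{k}$. It is therefore natural to ask whether the multipliers can be removed, perhaps by using larger matrices or higher degrees.

The usual lower bounds for semidefinite lifts do not answer this question. They concern the size of the matrices [8,9], the size of their diagonal blocks [2], or the existence of an LMI lift [5,16]. For lifts of the form (2), the only bound we know of in the literature is the classical one: $r\ge1$ when $F$ is not basic closed [1].

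We prove the following results.

* Each robust constraint has a convex lift with $q-1$ auxiliary variables. Under the assumptions of [6], this gives a convergent hierarchy in $n+m(q-1)$ variables (Theorem 2.1 and Corollary 2.1).
* No convex lift does better for the constraint $u^Tx\le1$, $\forall u\in\mathcal U$, when $\mathcal U$ is a neighbourhood of the origin cut out by $q$ ellipsoids whose boundaries meet transversally at some point. Splitting the constraint into finitely many separately lifted constraints does not help (Theorem 3.2).
* For $m$ such uncertainty sets, sharing variables cannot bring the total below $m(q-1)$, provided that the lift is jointly concave in the auxiliary variables and the right-hand sides. This covers all LMI lifts (Theorem 3.3).
* For $2\le q\le n$, uncertainty sets with $q$ inequalities produce feasible sets that those with $q-1$ inequalities cannot, whatever $m$, $s$ and the degrees. With $q=n$ one obtains every closed semialgebraic set (Theorem 4.1).

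The lower bounds come from a counting theorem (Theorem 3.1). If a convex system in $r$ unknowns depends on $d$ infinitesimals and is infeasible for one choice of their signs, then it is infeasible for at least $2^{d-r-1}$ choices.

Testing a set on all signs of infinitesimals is the method of fans from real algebraic geometry [1], and the case $r=0$ is classical. The orthant plays a similar role in Rabin's lower bound for decision trees [11,12]. Bodirsky, Kummer and Thom [5] used coefficientwise maps of Hahn series to study LMI lifts, and Hillar [10] averaged sums of squares over real conjugates. The new step here is to choose an infeasibility certificate over a minimal field, which makes the count independent of the matrix size and the degree.

Section 2 gives the upper bound and the hierarchy. Section 3 proves the lower bounds. Section 4 determines which sets (RP) can describe, and Section 5 states what remains open.

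## 2. Lifts with $q-1$ multipliers & a convergent hierarchy

We write $S^N$ for the real symmetric $N\times N$ matrices, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\Delta_q$ for the unit simplex in $\mathbb R^q$. A symmetric matrix polynomial $A(\lambda)$ is *concave* if every $v^TA(\lambda)v$ is concave. An *SOS matrix* is a product $W^TW$ with $W$ a matrix polynomial. A set is *basic closed* if it is defined by finitely many simultaneous non-strict polynomial inequalities.

**Lemma 2.1** (*Matrix Putinar theorem* [15], as stated in [6, Lemma 2.1]). *Let $G(z)$ be a symmetric matrix polynomial. Let $\mathcal M$ consist of the polynomials $\sigma+\langle Z,G\rangle$, with $\sigma$ a sum of squares and $Z$ an SOS matrix. Suppose that $\{z:h(z)\ge0\}$ is compact for some $h\in\mathcal M$. Then $\mathcal M$ contains every polynomial that is positive on $\{z:G(z)\succeq0\}$.*

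The following is assumed for every instance of (RP).

**Assumption 2.1.** For each $i$ there is $\tilde u_i$ with $Q_i^l(\tilde u_i)<0$ for $l=1,\dots,q$.

Define $E_i^l\succeq0$ and $e_i^l\in\mathbb R^s$ by

$$\frac{Q_i^l(\tilde u_i+v)}{|Q_i^l(\tilde u_i)|}=v^TE_i^lv+2(e_i^l)^Tv-1. \tag{3}$$

Put $a_i(x)=-g_i(x,\tilde u_i)$ and $c_i(x)=(g_i^1(x),\dots,g_i^s(x))^T$. For $\theta\in\Delta_q$ let

$$H_i(x,\theta)=\sum_{l=1}^q\theta_l\Big[a_i^2E_i^l+a_i\big(e_i^lc_i^T+c_i(e_i^l)^T\big)\Big]-c_ic_i^T .$$

The next result is a variation on standard duality. It saves one multiplier at the cost of doubling the degree in $x$.

**Theorem 2.1** (*Upper bound*). *We have $g_i(x,u)\le0$ for all $u\in\mathcal U_i$ if and only if $a_i(x)\ge0$ and $H_i(x,\theta)\succeq0$ for some $\theta\in\Delta_q$. In particular, each robust constraint has a convex lift with $q-1$ auxiliary variables.*

**Proof.** Fix $x$ and drop the index $i$. Let $\varphi_l(v)$ be the quadratic in (3), and let $V=\{v:\varphi_l(v)<0\ \forall l\}$. This set is open and convex, contains $0$, and has closure $\mathcal U-\tilde u$. So the robust constraint says that $c^Tv\le a$ on $V$.

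If $a<0$, both conditions fail. If $a=0$, both say that $c=0$. If $a>0$ and $c=0$, both hold.

Now let $a>0$ and $c\ne0$. The robust constraint holds exactly when $V$ misses the hyperplane $\Pi=\{v:c^Tv=a\}$. By the convex theorem of the alternative [13, Theorem 21.1], this happens exactly when $\varphi_\theta:=\sum_l\theta_l\varphi_l$ is nonnegative on $\Pi$ for some $\theta\in\Delta_q$. For $w\in\mathbb R^s$,

$$w^TH(x,\theta)w=\begin{cases}(c^Tw)^2\,\varphi_\theta\big(aw/c^Tw\big),&c^Tw\ne0,\\[2pt] a^2\sum_l\theta_l\,w^TE^lw\ \ge0,&c^Tw=0.\end{cases}$$

The points $aw/c^Tw$ fill $\Pi$. Hence $\varphi_\theta\ge0$ on $\Pi$ if and only if $H(x,\theta)\succeq0$. Eliminating $\theta_q=1-\sum_{l<q}\theta_l$ gives the lift. $\square$

**Remark 2.1.** For concentric ellipsoids, $\mathcal U=\{u:u^TE^lu\le1,\ l=1,\dots,q\}$, the substitution $\lambda=a\theta$ and a Schur complement give a familiar LMI (cf. [3]). Namely, $c^Tu\le a$ on $\mathcal U$ if and only if

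$$\exists\lambda\ge0:\qquad\sum_l\lambda_l=a,\qquad\begin{pmatrix}\sum_l\lambda_lE^l&c\\c^T&a\end{pmatrix}\succeq0. \tag{4}$$

After eliminating $\lambda_q$, this has $q-1$ auxiliary variables.

Following [6], call (RP) *regular* if some polynomial $\psi=\mu_0f+\sum_i\mu_ig_i(\cdot,\hat u_i)$, with $\mu_i\ge0$ and $\hat u_i\in\mathcal U_i$, is coercive. Let $x_0$ be feasible. Let $\theta\in\mathbb R^{m(q-1)}$ collect the first $q-1$ coordinates of vectors $\theta^1,\dots,\theta^m\in\mathbb R^q$, each with coordinate sum one. Let $G(x,\theta)$ be block diagonal, with blocks $a_i(x)$, $\theta^i_l$, $H_i(x,\theta^i)$ and

$$h(x,\theta)=\mu_0f(x_0)-\psi(x)+m-\|\theta\|^2 .$$

Consider the semidefinite programs

$$(D_k)\qquad\sup\{\gamma:\ f-\gamma=\sigma+\langle Z,G\rangle\},$$

where $\sigma$ is a sum of squares and $Z$ is an SOS matrix, both of degree at most $2k$ in $(x,\theta)$.

**Corollary 2.1** (*Convergence*). *If (RP) is feasible and regular, then $\sup(D_k)$ increases to $\min(RP)$.*

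**Proof.** The set $\{h\ge0\}$ is compact, and hence so is $\{G\succeq0\}$. By Theorem 2.1, the latter projects into the feasible set. Its projection contains every feasible $x$ with $f(x)\le f(x_0)$, because then $\psi(x)\le\mu_0f(x_0)$, while $\|\theta\|^2\le m$ on the product of simplices. So the minimum of $f$ on $\{G\succeq0\}$ is $\min(RP)$, which gives $\sup(D_k)\le\min(RP)$. For each $\delta>0$, Lemma 2.1 applies to $f-\min(RP)+\delta$. $\square$

## 3. Lower bounds & transversal intersections of ellipsoids

Sparse hierarchies can exploit a description that splits into pieces with few variables each. We therefore bound the following quantity.

**Definition 3.1.** Let $\omega(F)$ be the least $r$ such that $F$ is a finite intersection of sets, each of which has a convex lift with at most $r$ auxiliary variables.

Every convex lift of $F$ has at least $\omega(F)$ auxiliary variables. By Theorem 2.1, the feasible set of (RP) satisfies $\omega(F)\le q-1$.

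### 3.1. Counting infeasible sign patterns

Fix $d\ge1$ and order $\mathbb Q^d$ lexicographically. A *lattice* will mean a subgroup $\Lambda\subset\mathbb Q^d$ that contains $\mathbb Z^d$ with finite index. Let $\mathbb K_\Lambda$ be the field of Hahn series $y=\sum_{\gamma\in\Lambda}y_\gamma t^\gamma$, with real coefficients and well-ordered support. For $y\neq0$, let $\nu(y)$ be the least exponent in the support, and declare $y>0$ if $y_{\nu(y)}>0$. Put

$$\mathbb K_0=\mathbb K_{\mathbb Z^d},\qquad\mathbb K=\bigcup_\Lambda\mathbb K_\Lambda .$$

The field $\mathbb K_0$ contains $\mathbb R[[t_1,\dots,t_d]]$. Each $t_j$ is positive and smaller than every positive real number.

As a directed union of Hahn fields, $\mathbb K$ is henselian for $\nu$. Its residue field $\mathbb R$ is real closed and its value group $\mathbb Q^d$ is divisible. Therefore $\mathbb K$ is real closed [7, Section 4.3].

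By Tarski's transfer principle [4, Chapter 5], a first-order statement with real parameters holds over $\mathbb K$ if and only if it holds over $\mathbb R$. For a semialgebraic set $F$, let $F(\mathbb K)$ be the set defined over $\mathbb K$ by the same formula. A convex lift of $F$ is then a convex lift of $F(\mathbb K)$. Also by transfer, a critical point of a concave polynomial over $\mathbb K$ is a global maximizer, and a strongly concave polynomial has exactly one critical point.

A *character* of $\Lambda$ is a homomorphism $\chi:\Lambda\to\{\pm1\}$. There are $2^d$ of them, since $\Lambda\cong\mathbb Z^d$. Each defines a field automorphism of $\mathbb K_\Lambda$,

$$y\mapsto y^\chi=\sum_\gamma\chi(\gamma)y_\gamma t^\gamma ,$$

which we apply to vectors, matrices and polynomials coefficient by coefficient. The characters of $\mathbb Z^d$ correspond to sign vectors $\epsilon\in\{\pm1\}^d$, and act by $t_j\mapsto\epsilon_jt_j$. We write $\mathbf 1=(1,\dots,1)$.

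**Theorem 3.1** (*Counting theorem*). *Let $A(\lambda)$ be a symmetric matrix polynomial in $r$ variables with coefficients in $\mathbb K_0$. Suppose that $A^\epsilon$ is concave on $\mathbb K^r$ for every $\epsilon\in\{\pm1\}^d$, and let*

$$\mathcal I=\{\epsilon:\ A^\epsilon(\lambda)\succeq0\text{ has no solution }\lambda\in\mathbb K^r\}.$$

*Then either $\mathcal I=\emptyset$ or $|\mathcal I|\ge2^{d-r-1}$.*

**Proof.** Suppose that $\mathcal I\ne\emptyset$. Replacing $A$ by some $A^\epsilon$, we may assume that $\mathbf 1\in\mathcal I$.

Fix one solution for each $\epsilon\notin\mathcal I$. For a large integer $k$, the element $M=t_1^{-2k}$ exceeds the squared norms of all these solutions. Append the diagonal entry $M-\|\lambda\|^2$ to $A$. Since $M^\epsilon=M$, this changes neither the hypothesis nor $\mathcal I$. Let $N$ be the size of the enlarged matrix.

Call a symmetric matrix $Y$ over $\mathbb K$ a *certificate* if

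$$Y\succeq0\qquad\text{and}\qquad\langle Y,A(\lambda)\rangle\le-1\quad\text{for all }\lambda\in\mathbb K^r.$$

*Step 1: a certificate exists.* Consider first an infeasible concave system of the same form over $\mathbb R$. The set

$$D=\{Z\in S^N:Z\preceq A(\lambda)\text{ for some }\lambda\}$$

is convex and does not contain $0$. It is closed, because the last diagonal entry bounds $\lambda$ in terms of $Z$. Strict separation gives $Y$ with $\langle Y,Z\rangle\le-1$ on $D$. Moreover $Y\succeq0$, because $D$ is stable under subtracting positive semidefinite matrices. For fixed $N$, $r$ and degree this is a first-order statement, so it also holds over $\mathbb K$.

*Step 2: choice of the field.* Among the lattices $\Lambda$ such that some certificate has entries in $\mathbb K_\Lambda$, choose one for which **the exponent of $2$ in $[\Lambda:\mathbb Z^d]$ is least**. Let $Y$ be a certificate over $\mathbb K_\Lambda$.

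Add $1/(2M)$ to the last diagonal entry of $Y$, and call the result $Y'$. The polynomial $\phi(\lambda)=\langle Y',A(\lambda)\rangle$ is strongly concave, has coefficients in $\mathbb K_\Lambda$, and is at most $-1/2$. Let $\zeta\in\mathbb K^r$ be its unique critical point. Let $\Lambda'$ be the group generated by $\Lambda$ and the exponents occurring in $\zeta$. It is a lattice, because the entries of $\zeta$ lie in one of the fields whose union is $\mathbb K$.

We claim that $[\Lambda':\Lambda]$ is odd. Otherwise $\Lambda'$ has a nontrivial character $\chi$ that is trivial on $\Lambda$. Then $\zeta^\chi$ is also a critical point of $\phi$, so $\zeta^\chi=\zeta$. Thus $\chi$ is trivial on the exponents of $\zeta$, and hence on $\Lambda'$, a contradiction.

We may therefore replace $\Lambda$ by $\Lambda'$ without losing minimality. Replacing also $Y$ by $Y'/|\phi(\zeta)|$, we obtain $Y\succeq0$ and $\zeta$, both over $\mathbb K_\Lambda$, with

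$$\langle Y,A(\zeta)\rangle=-1,\qquad\langle Y,\partial_lA(\zeta)\rangle=0,\quad l=1,\dots,r. \tag{5}$$

*Step 3: reduction to $r+1$ terms.* Symmetric Gaussian elimination in $\mathbb K_\Lambda$ gives

$$Y=\sum_{j=1}^Jy_jv_jv_j^T,\qquad 0<y_j\in\mathbb K_\Lambda,\quad v_j\in\mathbb K_\Lambda^N .$$

With the $v_j$ fixed, (5) is a system of $r+1$ linear equations in the $y_j$. If $J>r+1$, the associated homogeneous system has a nonzero solution over $\mathbb K_\Lambda$. Subtracting a suitable multiple of it makes one $y_j$ zero and keeps the others nonnegative. Hence we may assume that (5) holds with $J\le r+1$.

*Step 4: conjugation.* Let $X$ be the group of characters $\chi$ of $\Lambda$ with $\chi(\nu(y_j))=1$ for $j=1,\dots,J$. Each condition defines a subgroup of index at most two, so $|X|\ge2^{d-r-1}$.

Let $\chi\in X$, and let $\epsilon$ be its restriction to $\mathbb Z^d$. Each $y_j^\chi$ has the same leading term as $y_j$, so

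$$Y^\chi=\sum_jy_j^\chi\,v_j^\chi(v_j^\chi)^T\succeq0 .$$

The polynomial $\langle Y^\chi,A^\epsilon(\cdot)\rangle$ is therefore concave. Applying $\chi$ to (5) shows that it has the critical point $\zeta^\chi$, with value $-1$. Consequently

$$\langle Y^\chi,A^\epsilon(\lambda)\rangle\le-1\qquad\text{for all }\lambda\in\mathbb K^r, \tag{6}$$

and so $\epsilon\in\mathcal I$.

It remains to show that the homomorphism $\chi\mapsto\epsilon$ is injective on $X$. Suppose that a nontrivial $\chi\in X$ is trivial on $\mathbb Z^d$. By (6), both $Y$ and $Y^\chi$ are certificates, and hence so is $(Y+Y^\chi)/2$. Its entries lie in $\mathbb K_{\ker\chi}$. But $\ker\chi$ is a lattice with $[\ker\chi:\mathbb Z^d]=\frac12[\Lambda:\mathbb Z^d]$, contrary to the choice of $\Lambda$. Thus $|\mathcal I|\ge|X|\ge2^{d-r-1}$. $\square$

**Corollary 3.1** (*A test for lower bounds*). *Let $F\subset\mathbb R^n$ be semialgebraic. Suppose that some $z\in\mathbb K_0^n$ satisfies $z\notin F(\mathbb K)$ and $z^\epsilon\in F(\mathbb K)$ for all $\epsilon\ne\mathbf 1$. Then $\omega(F)\ge d-1$.*

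**Proof.** Let $F$ be a finite intersection of sets $F_k$ with convex lifts $G_k$, each having at most $r$ auxiliary variables. Choose $k$ with $z\notin F_k(\mathbb K)$, and put $A(\lambda)=G_k(z,\lambda)$. Then $A^\epsilon(\lambda)=G_k(z^\epsilon,\lambda)$ is concave, and $\mathcal I=\{\mathbf 1\}$. Theorem 3.1 gives $d\le r+1$. $\square$

### 3.2. Robust linear constraints

Let $\mathcal U=\{u:Q^l(u)\le0,\ l=1,\dots,q\}$ be as in (1).

**Definition 3.2.** A point $\bar u\in\mathcal U$ is a *curved corner of order $p$* if exactly $p$ inequalities are active at $\bar u$, their gradients there are linearly independent, and at least one of them has a positive definite Hessian.

**Lemma 3.1.** *Let $\mathcal U$ have a curved corner of order $p$, and let $\xi_1,\dots,\xi_{p-1}$ be distinct elements of $\{t_1,\dots,t_d\}$. There are a series $a\in\mathbb R[[\xi]]$, a vector $c\in\mathbb R[[\xi]]^s$ with nonzero constant term, and a real $\kappa>0$ with the following properties.*

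*(i) $c^Tw=a$ for some $w\in\mathcal U(\mathbb K)$.*

*(ii) $(c^\epsilon)^Tu\le a^\epsilon$ for all $\epsilon$ and all $u\in\mathcal U(\mathbb K)$.*

*(iii) If $\xi_l^\epsilon<0$, then $(c^\epsilon)^Tu\le a^\epsilon-\kappa\xi_l^2$ for all $u\in\mathcal U(\mathbb K)$.*

**Proof.** Number the inequalities so that $Q^1,\dots,Q^p$ are active at the corner $\bar u$ and $B^p$ has least eigenvalue $\sigma>0$. The implicit function theorem gives $w\in\mathbb R[[\xi]]^s$ with constant term $\bar u$ such that

$$Q^l(w)=-\xi_l\quad(l<p),\qquad Q^p(w)=0 .$$

For $l>p$, the series $Q^l(w)$ has a negative constant term. So $w\in\mathcal U(\mathbb K)$. Put $c=\nabla Q^p(w)$ and $a=c^Tw$. Then (i) holds.

Let $u\in\mathcal U(\mathbb K)$. Expanding $Q^p$ at $w^\epsilon$ gives

$$0\ge Q^p(u)\ge(c^\epsilon)^Tu-a^\epsilon+\tfrac\sigma2\|u-w^\epsilon\|^2, \tag{7}$$

which proves (ii).

If $\xi_l^\epsilon<0$, then $Q^l(w^\epsilon)=\xi_l$. Let $L=1+\max_j\|\nabla Q^j(\bar u)\|$. Since $w^\epsilon-\bar u$ is infinitesimal, convexity gives

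$$0\ge Q^l(u)\ge\xi_l-L\|u-w^\epsilon\| .$$

Together with (7), this proves (iii) with $\kappa=\sigma/(2L^2)$. $\square$

**Theorem 3.2** (*One constraint*). *Suppose that $0\in\operatorname{int}\mathcal U$ and that $\mathcal U$ has a curved corner of order $p$. Then*

$$F=\{x\in\mathbb R^s:u^Tx\le1\ \ \forall u\in\mathcal U\}$$

*satisfies $\omega(F)\ge p-1$. In particular, if $p=q$, the lift of Theorem 2.1 has the least possible number of auxiliary variables among convex lifts.*

**Proof.** Take $d=p$ and $\xi_l=t_l$ for $l<p$. Let $a,c,\kappa$ be given by Lemma 3.1. By (ii), the constant terms satisfy $c(0)^Tu\le a(0)$ for all $u\in\mathcal U$. Since $c(0)\ne0$ and $0\in\operatorname{int}\mathcal U$, we get $a(0)>0$. Put

$$\eta=t_p\prod_{l<p}t_l^2,\qquad z=\frac{c}{a-\eta}\in\mathbb K_0^s .$$

Every $a^\epsilon-\eta^\epsilon$ is positive. Thus $z^\epsilon\in F(\mathbb K)$ if and only if $(c^\epsilon)^Tu\le a^\epsilon-\eta^\epsilon$ on $\mathcal U(\mathbb K)$.

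For $\epsilon=\mathbf 1$ this fails, by (i). If $\epsilon_p=-1$, then $\eta^\epsilon<0$ and it holds by (ii). If $\epsilon_l=-1$ for some $l<p$, then $\eta^\epsilon\le\eta\le\kappa t_l^2$ and it holds by (iii). Corollary 3.1 completes the proof. $\square$

We next allow different constraints to share their auxiliary variables.

**Theorem 3.3** (*Several constraints*). *Let $\mathcal U_i$ have a curved corner of order $p_i$, for $i=1,\dots,m$, and let*

$$C=\{(a,c)\in\mathbb R^m\times(\mathbb R^s)^m:\ c_i^Tu\le a_i\ \ \forall u\in\mathcal U_i,\ i=1,\dots,m\}.$$

*Suppose that $C=\{(a,c):\exists\lambda\in\mathbb R^r,\ G(a,c,\lambda)\succeq0\}$, where the matrix polynomial $G$ is jointly concave in $(a,\lambda)$ for each $c$. Then*

$$r\ge\sum_{i=1}^m(p_i-1).$$

*If each $\mathcal U_i$ is an intersection of $q$ ellipsoids centred at the origin and $p_i=q$, then the LMIs (4) attain this bound, which equals $m(q-1)$.*

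**Proof.** Take $d=\sum_i(p_i-1)+m+1$. Rename $t_1,\dots,t_d$ as $\xi_{il}$ ($i\le m$, $l<p_i$), $\tau_1,\dots,\tau_m$ and $\tau_0$. Let $a_i,c_i,\kappa_i$ be given by Lemma 3.1 for $\mathcal U_i$ and the $\xi_{il}$. Put

$$\eta=\tau_0\prod_{i=1}^m\tau_i^2\prod_{i,l}\xi_{il}^2,\qquad A(\lambda,h)=\operatorname{diag}\Big(G(a-h,c,\lambda),\ \sum_{i=1}^m\tau_ih_i-\eta\Big).$$

Each $A^\epsilon$ is concave in the $r+m$ unknowns $(\lambda,h)$. The system $A^\epsilon\succeq0$ is solvable if and only if some $h\in\mathbb K^m$ satisfies

$$(a^\epsilon-h,c^\epsilon)\in C(\mathbb K),\qquad\sum_{i=1}^m\tau_i^\epsilon h_i\ge\eta^\epsilon. \tag{8}$$

For $\epsilon=\mathbf 1$, the first condition forces $h\le0$ by (i), and then the second fails.

Let $\epsilon\ne\mathbf 1$. If $\tau_0^\epsilon<0$, then $h=0$ satisfies (8), by (ii). Otherwise $\eta^\epsilon=\eta$, and there is $i\ge1$ such that $\tau_i^\epsilon<0$ or some $\xi_{il}^\epsilon<0$. Take $h_i=\eta/\tau_i^\epsilon$ and $h_j=0$ for $j\ne i$. In the first case $h_i<0$, and in the second $h_i\le\kappa_i\xi_{il}^2$. So (8) holds, by (ii) and (iii).

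Hence $\mathcal I=\{\mathbf 1\}$, and Theorem 3.1 gives $d\le r+m+1$. This is the claimed bound. The last assertion follows from Remark 2.1. $\square$

**Example 3.1** (*Concentric ellipsoids*). Let

$$\mathcal U=\{u\in\mathbb R^q:\|u\|^2+u_l^2\le q+1,\ l=1,\dots,q\}.$$

All inequalities are active at $\mathbf 1$, and their gradients there are the columns of the nonsingular matrix $2(I_q+\mathbf 1\mathbf 1^T)$. So $\mathbf 1$ is a curved corner of order $q$. The set $F$ of Theorem 3.2 is the convex hull of $q$ ellipsoids:

$$F=\Big\{x\in\mathbb R^q:\ \exists\theta\in\Delta_q,\ \sum_{l=1}^q\frac{x_l^2}{1+\theta_l}\le\frac1{q+1}\Big\}.$$

It satisfies $\omega(F)=q-1$. A spectrahedron of dimension $D$ that projects onto $F$ gives an LMI lift with $D-q$ auxiliary variables, in coordinates on its affine hull. Together with (4), this shows that the least such dimension is exactly $2q-1$.

**Example 3.2** (*Ball–box uncertainty* [3]). Let $\mathcal U=\{u\in\mathbb R^s:\|u\|_\infty\le1,\ \|u\|^2\le\Omega^2\}$ with $0<\Omega^2<s$, and put $k=\lceil\Omega^2\rceil-1$. Consider the point with $k$ coordinates equal to $1$ and the others equal to $\sqrt{(\Omega^2-k)/(s-k)}\in(0,1)$. It is a curved corner of order $k+1$. So every convex lift of the robust constraint $u^Tx\le1$ has at least $\lceil\Omega^2\rceil-1$ auxiliary variables.

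**Remark 3.1.** Concavity cannot be dropped. The set $O_n=\{x\in\mathbb R^n:\min_jx_j\le0\}$ has $\omega(O_n)\ge n-1$, by Corollary 3.1 with $z=(t_1,\dots,t_n)$. Yet it is described with one auxiliary variable by $\lambda\le0$ and $\prod_j(x_j-\lambda)=0$.

## 4. The sets that robust polynomial programs describe

Fix $n\ge1$. Let $\mathcal F_q$ be the class of feasible sets in $\mathbb R^n$ of problems (RP) that satisfy Assumption 2.1 and have $q$ inequalities per uncertainty set. Here $m$, $s$ and the degrees are arbitrary. These sets are closed and semialgebraic. Repeating an inequality shows that $\mathcal F_q\subset\mathcal F_{q+1}$.

We use two classical results. By the finiteness theorem [4, Theorem 2.7.2], every open semialgebraic set is a finite union of sets $\{P_1>0,\dots,P_k>0\}$ with polynomials $P_j$. By the Bröcker–Scheiderer theorem ([14]; [4, Section 6.5]), each such set in $\mathbb R^n$ can be written with $k=n$.

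**Lemma 4.1** (*A disjunction as one robust constraint*). *For all polynomials $P_1,\dots,P_q$, the set $\{x:\min_lP_l(x)\le0\}$ is described by one robust constraint with the uncertainty set*

$$\mathcal U=\{u\in\mathbb R^q:\|u\|^2\le1,\ u_1\ge0,\dots,u_{q-1}\ge0\}.$$

**Proof.** For $q=1$ use $P_1\le0$. For $q\ge2$ put

$$\rho=\prod_{l=1}^q(1+P_l^2),\qquad T=P_q\prod_{l<q}P_l^2,\qquad S=\rho^2\sum_{l<q}P_l^2-T .$$

We have $|T|\le\rho^2P_l^2$ for each $l<q$, so $S\ge0$. Consider the constraint

$$-(1+S)+2\rho\sum_{l<q}u_lP_l+u_q(1-S)\le0\qquad\forall u\in\mathcal U .$$

Maximizing over $u$ and squaring, we see that it is equivalent to

$$4\rho^2\sum_{l<q}\max(P_l,0)^2+(1-S)^2\le(1+S)^2 ,$$

that is, to

$$T\le\rho^2\sum_{l<q}\min(P_l,0)^2 .$$

This fails if all $P_l$ are positive. It holds if $P_q\le0$, since then $T\le0$. It also holds if $P_l\le0$ for some $l<q$, since $|T|\le\rho^2P_l^2$. $\square$

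**Theorem 4.1** (*A strict chain that ends at $q=n$*). *The class $\mathcal F_1$ consists of the basic closed sets, the class $\mathcal F_n$ consists of all closed semialgebraic subsets of $\mathbb R^n$, and*

$$\mathcal F_1\subsetneq\mathcal F_2\subsetneq\dots\subsetneq\mathcal F_n=\mathcal F_{n+1}=\cdots .$$

*Moreover,*

$$\max_{F\in\mathcal F_q}\omega(F)=\min\{n,q\}-1 .$$

**Proof.** For $q=1$, Theorem 2.1 describes the feasible set without auxiliary variables. Taking principal minors shows that it is basic closed. Conversely, every basic closed set is obtained by taking $g_i^j=0$ for $j\ge1$.

By the two classical results, a closed semialgebraic set is a finite intersection of sets $\{\min_{l\le n}P_l\le0\}$. By Lemma 4.1 it belongs to $\mathcal F_n$. Hence $\mathcal F_q=\mathcal F_n$ for $q\ge n$, and Theorem 2.1 gives $\omega(F)\le\min\{n,q\}-1$ for all $F\in\mathcal F_q$.

For $q\le n$, the set $O_q\times\mathbb R^{n-q}$ belongs to $\mathcal F_q$ by Lemma 4.1. Corollary 3.1, with $d=q$ and $z=(t_1,\dots,t_q,0,\dots,0)$, shows that it has $\omega\ge q-1$. This proves the formula for the maximum, and with it the strictness of the inclusions. $\square$

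**Remark 4.1.** With the objective $\|x\|^2$, every problem (RP) is regular. So the assumptions of [6] exclude none of the nonempty feasible sets above.

Theorem 4.1 also shows that arbitrary semialgebraic uncertainty sets, and polynomial dependence on $u$, produce no feasible sets beyond those of (RP), since the resulting sets are closed and semialgebraic. We claim no efficient bound on $m$ or on the degrees in this rewriting.

## 5. Conclusion and further research

Among exact convex lifts, the $q$ Lagrange multipliers of a robust constraint can be reduced to $q-1$ and, in general, no further. Larger matrices, higher degrees and splitting the constraint do not change this.

These bounds concern exact descriptions of the feasible set. They do not restrict schemes that approximate it, such as sampling the uncertainty set, and they say nothing about rates of convergence.

Theorem 3.3 uses joint concavity in the auxiliary variables and the right-hand sides. Without that hypothesis we prove only the bound $q-1$ for a lift shared by $m$ constraints. It remains open whether $m(q-1)$ variables are necessary in the worst case for all convex lifts.
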